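\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{\bf How Deep Can a Single Hole Be?\\
Optimal Isotropic Covariance Functions in Dimensions 8 and 24}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The parsimonious hybrid Hole-Effect-Mat\'ern model of Alegr\'ia, Ram\'irez and Porcu is positive up to some distance and negative beyond it. We ask how negative an isotropic correlation function on $\R^d$ can be if it changes sign only once. For the hybrid model, in the parameter range given by its authors, the limit is $-(2/d)e^{-1-d/2}$. In general, a known packing argument gives the lower bound $-1/\kappa$, where $\kappa$ is the number of shortest vectors of any lattice in $\R^d$. We prove that this bound is attained in dimensions $8$ and $24$, by constructing explicit correlation functions with one sign change whose minima are exactly $-1/240$ and $-1/196560$. Up to scale, they are the only optimizers in the Schwartz class, and their depth can be approached with any Mat\'ern smoothness. In dimensions $2$ and $3$ we bracket the optimal depth, between $0.159$ and $1/6$ and between $0.068$ and $1/12$, respectively.
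\end{abstract}

\section{Introduction}

A covariance model for a spatial random field has to describe both the dependence between close sites and the dependence between distant ones. In many applications the latter is negative, a feature known as the hole effect. Isotropy limits its size. A correlation function cannot fall below about $-0.403$ in the plane or $-0.217$ in three dimensions (Stein, 1999). These limits are attained by Bessel models, which oscillate indefinitely.

Several parametric families have a simpler shape: they cross zero once and never become positive again. Differences of covariance functions are a common source of such models (Ma, 2005). De Iaco and Posa (2025) studied the minima of differences of Gaussian, exponential and rational models. Alegr\'ia et al.\ (2023) placed a difference of Gaussian kernels in one segment of a piecewise scale mixture. They obtained a hybrid Hole-Effect-Mat\'ern class with adjustable smoothness, together with a lower bound for its values. These bounds concern particular families. They leave open how much is gained by keeping only the shape, that is, a single sign change.

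This question leads to sphere packing. In a variant of the method of Cohn and Elkies (2003), Afkhami-Jeddi et al.\ (2020, Section 5.5) observed that a positive definite function $f$ which is negative at radius $r$, and nonpositive beyond it, bounds the average number of contacts in a packing of equal balls by $-f(0)/f(r)$. Read in the opposite direction, this says that every packing bounds the depth of a single hole. They also described a candidate function, subject to conjectures on Fourier interpolation and on the signs of the interpolating functions. In dimensions $8$ and $24$, the interpolation theorem is due to Cohn et al.\ (2022). To our knowledge, the sign conditions have not been proved. The optimal packing functions of Viazovska (2017) and Cohn et al.\ (2017) do not answer the question, because they vanish at the contact distance.

Our main result, Proposition \ref{main}, determines the deepest single hole in dimensions $8$ and $24$. It establishes the missing sign conditions there, so the bound of Afkhami-Jeddi et al.\ is sharp in these dimensions. It also shows that the optimizers change sign only once, which their bound does not require. The optimal holes are about $2.5$ and $27$ times as deep as the limit of the hybrid class. The numbers $240$ and $196560$ have long been known to be the kissing numbers (see Conway and Sloane, 1999). The new fact is that covariance functions attain their reciprocals.

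We use the integral transform of Viazovska (2017), in the form with a logarithmic term developed by Cohn et al.\ (2022) and Feigenbaum et al.\ (2021). Positive definiteness then rests on an inequality between a quasimodular form and a logarithmic modular expression. Lee (2024) proved the packing inequalities with the differential operators of Kaneko and Zagier (1998), and we borrow that idea. In our case the sign becomes visible only after two such operators are composed, and we apply a maximum principle twice. The remaining estimates reduce to values at a single point, as in Romik (2023), and can be checked with a pocket calculator.

Section \ref{background} defines the problem and collects the facts on modular forms that we use. Section \ref{results} contains the general bounds and the optimal models. Section \ref{numerical} gives elementary examples in low dimensions, and Section \ref{conclusions} discusses what remains open.

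\section{Background}\label{background}

\subsection{Covariance Functions with a Single Hole}

A continuous function $\varphi:[0,\infty)\to\R$ with $\varphi(0)=1$ is an isotropic correlation function on $\R^d$ if $\varphi(\|\cdot\|)$ is positive definite. We say that it has a \emph{single hole} if, for some $h_0>0$,
\[
\varphi(h)\ge0\quad\text{for } h\le h_0,\qquad \varphi(h)\le0\quad\text{for } h\ge h_0 .
\]
Its \emph{depth} is $-\inf_h\varphi(h)$. We write $\delta_d$ for the supremum of the depths of all isotropic correlation functions on $\R^d$ with a single hole.

\begin{example}[Hybrid Hole-Effect-Mat\'ern]\label{exHM}
Let $p_j$ be the probability density proportional to $u^{-\nu_j-1}\exp\{-1/(4\alpha_j^2u)\}$, $j=1,2$. The model of Alegr\'ia et al.\ (2023) is
\begin{equation}\label{HM}
\varphi_{\mathcal{HM}}(h)=\omega_1\int_0^{\xi_1}\big(\tau e^{-u\eta h^2}-e^{-uh^2}\big)p_1(u)\,du
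+\omega_2\int_{\xi_2}^\infty e^{-uh^2}p_2(u)\,du,
\end{equation}
with positive parameters and $1<\eta<\tau^{2/d}$. It is valid on $\R^d$, and the associated field is $m$ times mean square differentiable exactly when $m<\nu_2$ (their Propositions 3.3 and 3.4).

If $\xi_1\le\xi_2$, as in the parsimonious version, the model has a single hole. Indeed, write it as $\int e^{-uh^2}\mu(u)\,du$. Then $\mu\ge0$ on $(\xi_1,\infty)$. On $(0,\xi_1)$, $\mu$ has the sign of the increasing function $\tau\eta^{\nu_1}\exp\{-(\eta-1)/(4\alpha_1^2u)\}-1$. So $\mu$ is negative below some $u_0>0$ and nonnegative above it, and $e^{u_0h^2}\varphi_{\mathcal{HM}}(h)$ decreases strictly to $-\infty$.
\end{example}

\subsection{Modular Forms and Radial Fourier Transforms}

The following facts are classical, or follow by substitution from the classical ones listed in Lee (2024, Section 2). For $z$ in the upper half-plane, put $w=e^{\pi iz}$, $q=w^2$ and $D=q\,d/dq$. Let $E,Q,R$ be the Eisenstein series of weights $2,4,6$, and let $\sigma_j(m)$ be the sum of the $j$th powers of the divisors of $m$. Then
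\begin{gather}
E_{10}=QR=1-264\sum_{m\ge1}\sigma_9(m)q^m,\qquad E_{14}=Q^2R=1-24\sum_{m\ge1}\sigma_{13}(m)q^m,\notag\\
\Delta=\frac{Q^3-R^2}{1728}=q\prod_{m\ge1}(1-q^m)^{24},\notag\\
DE=\frac{E^2-Q}{12},\qquad DQ=\frac{EQ-R}{3},\qquad DR=\frac{ER-Q^2}{2},\qquad D\Delta=E\Delta.\label{ram}
\end{gather}
Let $H_2,H_3,H_4$ be the fourth powers of the Jacobi theta constants, so that $H_3=H_2+H_4$. Set
\[
P=\frac{H_3+H_4}{2}=1+24q+24q^2+\cdots,\quad
\Psi=\frac{H_2}{16w}=1+4q+6q^2+\cdots,\quad
x=\frac{H_2}{2P}=\frac{8w\Psi}{P}.
\]
The series $P$ and $\Psi$ have nonnegative coefficients, and
\begin{gather}
Q=P^2(1+3x^2),\qquad R=P^3(1-9x^2),\qquad 64\Delta=P^6x^2(1-x^2)^2,\label{param}\\
Dx=\tfrac12Px(1-x^2),\qquad DP=\tfrac16EP+\tfrac16P^2(3x^2-1),\label{Dx}\\
P^2(1-x^2)=H_3H_4=\prod_{m\ge1}\Big(\frac{1-q^m}{1+q^m}\Big)^8.\label{H34}
\end{gather}
A function written without an argument is evaluated at $z=it$, $t>0$. There $P,Q,\Delta>0$, and $x$ decreases from $1$ to $0$ as $t$ increases. Moreover,
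\begin{equation}\label{inv}
\begin{gathered}
E(i/t)=-t^2E+\frac{6t}{\pi},\quad Q(i/t)=t^4Q,\quad R(i/t)=-t^6R,\quad \Delta(i/t)=t^{12}\Delta,\\
P(i/t)=t^2P\,\frac{1+3x}{2},\qquad x(i/t)=\frac{1-x}{1+3x}.
\end{gathered}
\end{equation}
At $t=1$ we have
\begin{equation}\label{values}
x=\frac13,\qquad E=\frac3\pi,\qquad P=\frac{3\pi}{4\Gamma(3/4)^4}=1.04490294\ldots,\qquad q^{-1}=535.49165\ldots
\end{equation}

We use the Fourier transform $\widehat f({\bf y})=\int f({\bf s})e^{-2\pi i{\bf s}^\top{\bf y}}d{\bf s}$. In weight $j$, write $(H|T)(z)=H(z+1)$ and $(H|S)(z)=z^{-j}H(-1/z)$. The next statement is contained in Feigenbaum et al.\ (2021, Propositions 2.1--2.4 and 3.1).

\begin{lem}\label{FGH}
Let $d$ be a multiple of $8$. Let $H$ be holomorphic on the upper half-plane, with $H=O(w)$ at $i\infty$, and put $C(t)=t^{d/2-2}H(i/t)$. Suppose that $C(t)=\sum_{m=0}^n(c_mt+c_m')q^{-m}+O(w)$ as $z=it\to i\infty$ in vertical strips. Then
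\[
\mathcal I[C](s)=\sin^2(\pi s/2)\int_0^\infty C(t)e^{-\pi st}\,dt,\qquad s>2n,
\]
extends analytically to a neighbourhood of $[0,\infty)$, and $f=\mathcal I[C](\|\cdot\|^2)$ is a Schwartz function on $\R^d$. If $H$ is a weakly holomorphic quasimodular form of weight $4-d/2$ and depth at most $2$, then $\widehat f=f$. If instead, in weight $2-d/2$,
\begin{equation}\label{minus}
H|T=-H\qquad\text{and}\qquad (H|S)|(T-2+T^{-1})=-2H,
\end{equation}
then $\widehat f=-f$.
\end{lem}

The continuation is obtained by integrating the terms $(c_mt+c'_m)q^{-m}$ explicitly. In particular,
\begin{equation}\label{local}
\mathcal I[C](s)=\frac{c_m}{4}+\frac{\pi c_m'}{4}(s-2m)+O\big((s-2m)^2\big),\qquad m=0,\ldots,n.
\end{equation}

\section{The Depth of a Single Hole}\label{results}

\subsection{General Bounds}

We first find the limit of the hybrid class, by normalizing and optimizing the bound of Alegr\'ia et al.\ (2023). This reduces to a difference of two Gaussian kernels, a family whose minima were studied by De Iaco and Posa (2025).

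\begin{proposition}\label{propHM}
Over all positive parameters with $1<\eta<\tau^{2/d}$, the supremum of the depth of $\varphi_{\mathcal{HM}}/\varphi_{\mathcal{HM}}(0)$ is $(2/d)e^{-1-d/2}$.
\end{proposition}

\begin{proof}
For every $u$, the kernel $(\tau e^{-u\eta h^2}-e^{-uh^2})/(\tau-1)$ has depth
\[
(\tau\eta)^{-1/(\eta-1)}\frac{\eta-1}{\eta(\tau-1)}.
\]
The second term of \eqref{HM} is positive, so this number bounds the depth of the normalized model. It decreases in $\tau$. With $m=d/2$, $\eta=e^{2y}$ and the limiting value $\tau=\eta^m$, it equals
\[
e^{-(m+1)y\coth y}\,\frac{\sinh y}{\sinh my}.
\]
The function $\log(\sinh y/y)$ is convex and vanishes at $0$, so $\sinh y\le ye^{y\coth y-1}$. Since $\sinh my\ge my$ and $y\coth y\ge1$, the last display is at most $e^{-1-m}/m$, which is its limit as $y\to0$. To approach the depth of a single kernel, take $\xi_1=\xi_2=2$ and $4\alpha_1^2\nu_1=1$, and let $\omega_2\to0$ and $\nu_1\to\infty$. Then $p_1$ concentrates at $u=1$.
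\end{proof}

The next bound is that of Afkhami-Jeddi et al.\ (2020, Section 5.5), restricted to lattices and phrased for covariances. We include its short proof.

\begin{proposition}\label{kiss}
Suppose that some lattice in $\R^d$ has $\kappa$ shortest nonzero vectors. If an isotropic correlation function $\varphi$ on $\R^d$ is nonpositive on $[h,\infty)$, then $\varphi(h)\ge-1/\kappa$. Hence $\delta_d\le1/\kappa$.
\end{proposition}

\begin{proof}
Scale the lattice to have minimal distance $h$, and take its $N$ points in a large cube. Among them, $(\kappa+o(1))N$ ordered pairs are at distance $h$, and all other pairs of distinct points are farther apart. The sum of the field over these points therefore has variance at most $N\{1+(\kappa+o(1))\varphi(h)\}$. This must be nonnegative.
\end{proof}

One may take $\kappa=2,6,12$ for $d=1,2,3$. The $E_8$ and Leech lattices give $\kappa=240$ for $d=8$ and $\kappa=196560$ for $d=24$ (Conway and Sloane, 1999).

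\subsection{Optimal Models in Dimensions 8 and 24}

We treat the two cases together:
\[
(n,d,k,\kappa)=(1,8,10,240)\qquad\text{or}\qquad(2,24,14,196560).
\]
Put $\ell=\log16$ and $X=5Q^3+7R^2-12EQR$. Define
\begin{align*}
g_0(x)&=(9x^2-1)\{(1+3x^2)\artanh x-x\},\\
g_1(x)&=g_0(x)+(1+2\ell)\,x^3(5+3x^2),\\
g_2(x)&=(1+3x^2)g_0(x)+\tfrac{10}{3}x^3(1-x^2)^2+(4+8\ell)\,x^5(7+x^2),
\end{align*}
and
\[
G_n=P^{k/2}g_n(x),\qquad F_1=\frac{\pi^2}{144}X,\qquad
F_2=\frac{\pi^2}{144}\{QX-13860\,\Delta(Q-E^2)\}.
\]
Finally, let
\begin{equation}\label{AB}
A_n(t)=t^{d/2-2}\,\frac{G_n+F_n}{\Delta^n}(i/t),\qquad
B_n(t)=t^{d/2-2}\,\frac{G_n-F_n}{\Delta^n}(i/t).
\end{equation}

\begin{proposition}[Main result]\label{main}
Let $d=8$ or $d=24$. The function
\begin{equation}\label{phid}
\varphi_d(h)=-\frac{4}{\pi\kappa}\sin^2\Big(\frac{\pi h^2}{2}\Big)\int_0^\infty A_n(t)e^{-\pi h^2t}\,dt,\qquad h>\sqrt{2n},
\end{equation}
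continues analytically to $h\ge0$, and $\varphi_d(\|\cdot\|)$ is a Schwartz function. It is an isotropic correlation function on $\R^d$ with a single hole, and its minimum is $\varphi_d(\sqrt{2n})=-1/\kappa$. Consequently,
\[
\delta_8=\frac1{240},\qquad \delta_{24}=\frac1{196560}.
\]
\end{proposition}

Beyond its minimum, the model is thus a negative Gaussian scale mixture multiplied by a squared sine. It touches zero at the larger interpoint distances of the lattice, as equality in Proposition \ref{kiss} requires. The function $B_n$ plays the role of $A_n$ for the spectral density.

\subsection{Auxiliary Results}

\begin{lem}\label{pos}
(a) We have $X\ge7.7(EQ-R)^2$ and $X>0$. The functions $F_1$, $F_1/\Delta$ and $F_2/\Delta^2$ are nonzero power series in $q$ with nonnegative coefficients and no constant term.

(b) The function $g_0(x)+\frac23x^3(5+3x^2)$ is positive on $(0,1)$. The function $G_n/(w\Delta^n)$ is positive and increasing in $w\in(0,1)$, and analytic at $w=0$.
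\end{lem}

\begin{proof}
(a) Put $X_j=\sum_{m\ge1}m\sigma_{j-3}(m)q^m$ for $j=4,6,8$. By \eqref{ram},
\[
288X_4=Q-E^2,\quad 720X_6=EQ-R,\quad 1008X_8=Q^2-ER,\quad DX=11(EQ-R)(Q^2-ER).
\]
Thus $X_{12}=X/3991680$ has no constant term and satisfies $DX_{12}=2X_6X_8$ (see also Lee, 2024). Hence $D(X_{12}-X_6^2)=2X_6(X_8-DX_6)$. This has nonnegative coefficients, because $\sigma_5(m)\ge m\sigma_3(m)$. Writing $\succeq$ for comparison of coefficients, we get $X_{12}\succeq X_6^2$. Since $3991680=7.7\cdot720^2$, the claims on $X$ and $F_1$ follow.

Next, $QX_{12}/\Delta\succeq X_6^2/q\succeq X_6\succeq X_4$. The function $F_2/\Delta^2$ is a positive multiple of $(QX_{12}/\Delta-X_4)/\Delta=314q+\cdots$, which proves the last claim.

(b) We have
\[
g_0(x)=-\frac{10}3x^3+\sum_{j\ge2}\Big(\frac{27}{2j-3}+\frac6{2j-1}-\frac1{2j+1}\Big)x^{2j+1}.
\]
This gives the first claim. It also shows that $g_n(x)/x^{2n+1}$ is a power series with nonnegative coefficients and a positive constant term. By \eqref{param} and \eqref{H34},
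\[
\frac{G_n}{w\Delta^n}=8^{2n+1}\cdot\frac{g_n(x)}{x^{2n+1}}\cdot\frac{\Psi}{1-x^2}\cdot\frac1{(H_3H_4)^{2n-1}},
\]
and each nonconstant factor increases with $w$.
\end{proof}

We now rewrite \eqref{AB} in terms of values at $it$. Put
\[
a=\tfrac12\log(1+x)+\tfrac12\log(P/\Psi),\qquad b=128\ell-\tfrac{398}3=222.22\ldots
\]

\begin{lem}\label{transf}
Let $M_1=0$, $M_2=1155\Delta(\pi tE-3)$, and
\begin{align*}
N_1/P^5={}&(1-6x^2-27x^4)\,a+\ell(3x^2-5x^3+21x^4-3x^5)-\tfrac12x+3x^2+2x^3-3x^4-\tfrac32x^5,\\
N_2/P^7={}&(1-3x^2-45x^4-81x^6)\,a+\ell(-2x^2+40x^4-28x^5+58x^6-4x^7)\\
&-\tfrac12x+\tfrac{13}6x^2+\tfrac43x^3+\tfrac{23}3x^4+\tfrac{17}6x^5-\tfrac{59}6x^6-\tfrac{11}3x^7.
\end{align*}
Then
\begin{equation}\label{ABt}
\Delta^nA_n=\pi tE_k+N_n+t^2F_n-M_n,\qquad \Delta^nB_n=N_n-t^2F_n+M_n.
\end{equation}
As $t\to\infty$, with $K_1=192\ell+186$ and $K_2=141312\ell+138821$,
\begin{equation}\label{asym}
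\begin{aligned}
A_1&=\pi t(q^{-1}-240)+K_1+O(w),\\
B_1&=K_1+O(w),\\
A_2&=\pi t(q^{-2}-1131q^{-1}-196560)+(3465-b)q^{-1}+K_2+O(w),\\
B_2&=(1155\pi t-3465-b)q^{-1}+K_2-166320+O(w).
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
By \eqref{inv}, $\artanh x(i/t)=\frac12\log\frac{1+x}{2x}=a+\frac12(\pi t-\ell)$. Substituting \eqref{inv} in the definitions gives
\[
t^{-k}G_n(i/t)=\tfrac\pi2tE_k+N_n,\qquad t^{-k}F_n(i/t)=\tfrac\pi2tE_k+t^2F_n-M_n.
\]
Since $d/2-2+k=12n$, this is \eqref{ABt}. Next, $\log(P/\Psi)=20q-262q^2+O(q^3)$ and $x^2=64q-2560q^2+O(q^3)$. Therefore
\begin{equation}\label{a0}
a=a_0+269q^2+O(w^5),\qquad\text{where}\quad a_0=\tfrac12x-\tfrac3{32}x^2+\tfrac16x^3-\tfrac18x^4.
\end{equation}
It follows that $N_1=K_1q+O(w^3)$ and $N_2=-bq+(147456\ell+49293)q^2+O(w^5)$. To obtain \eqref{asym}, combine these with the expansions
\[
\frac1\Delta=\frac1q+24,\quad \frac E\Delta=\frac1q,\quad \frac{E_{10}}\Delta=\frac1q-240,\quad
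\frac{E_{14}}{\Delta^2}=\frac1{q^2}+\frac{24}q-196560,
\]
each valid up to $O(q)$.
\end{proof}

The next lemma is the central step.

\begin{lem}\label{key}
For $n=1,2$ we have $G_n>F_n$ on the positive imaginary axis. Equivalently, $B_n>0$.
\end{lem}

\begin{proof}
Let $\partial_j=D-jE/12$ and $L_j=\partial_{j+2}\partial_j-j(j+2)Q/144$. On the imaginary axis, $D=-(2\pi)^{-1}d/dt$.

\emph{A maximum principle.} Let $j>0$. Suppose that $L_jy<0$ for all $t>0$, and that $v=y/\Delta^{j/12}$ has a nonnegative lower limit at $t=0$ and at $t=\infty$. Then $y>0$. Otherwise $v$ would attain a nonpositive minimum, and at that point
\[
L_jy=\Delta^{j/12}\Big(D^2v-\frac E6Dv-\frac{j(j+2)}{144}Qv\Big)\ge0 .
\]

\emph{The functions $G_n$.} From \eqref{param} and \eqref{Dx},
\[
L_{2m}\big(P^mu(x)\big)=\tfrac14P^{m+2}x(1-x^2)\big\{x(1-x^2)u''-\tfrac23(m-1)(1-3x^2)u'-m(m-1)xu\big\}.
\]
Applying this formula with $m=5,7,9$ gives
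\begin{align*}
L_{10}G_1&=P^7\big\{-\tfrac56(1+6\ell)x^3(1-x^2)^2+\tfrac{22}3x^5(7+x^2)\big\},\\
L_{14}L_{10}G_1&=80(1+6\ell)\,\Delta QPx,\\
L_{14}G_2&=P^9\big\{6x^2(1-x^2)^2(1-9x^2)\artanh x-6x^3+64x^5+250x^7+12x^9\big\},\\
L_{18}L_{14}G_2&=832\,\Delta P^5\big\{g_0(x)+\tfrac23x^3(5+3x^2)\big\}.
\end{align*}
By Lemma \ref{pos}(b), $L_{k+4}L_kG_n>0$ in both cases.

\emph{The functions $F_n$.} From \eqref{ram},
\begin{align*}
L_{10}X&=\tfrac{11}{72}\big\{(7Q^3+5R^2)E^2-24Q^2RE+5Q^4+7QR^2\big\},\\
L_{14}L_{10}X&=-770\,\Delta\,(QE^2-2RE+Q^2).
\end{align*}
The last quadratic in $E$ is positive, because $Q>0$ and $R^2<Q^3$. Likewise,
\begin{align*}
72L_{14}(QX)&=(77Q^4+103QR^2)E^2-(112Q^3R+248R^3)E-145Q^5+325Q^2R^2,\\
L_{18}L_{14}(QX)&=2\Delta\,(-1001Q^2E^2-2990QRE+4775Q^3-784R^2),\\
12L_{14}\big(\Delta(Q-E^2)\big)&=\Delta\,(19QE^2-2RE-17Q^2),\\
72L_{18}L_{14}\big(\Delta(Q-E^2)\big)&=\Delta\,(-268Q^2E^2+68QRE+223Q^3-23R^2).
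\end{align*}
Hence
\[
L_{18}L_{14}F_2=-\frac{\pi^2}{144}\,\Delta\,\Big\{\frac{13351}2X-49588(EQ-R)^2\Big\}.
\]
This is negative by Lemma \ref{pos}(a), since $49588=6440\cdot7.7$. Thus $W=G_n-F_n$ satisfies $L_{k+4}L_kW>0$ for $n=1,2$.

\emph{Boundary behaviour.} As $t\to\infty$, both $W$ and $L_kW$ are $O(q^{n+1/2})$, and $n+1/2>(k+4)/12$. So $W/\Delta^{k/12}$ and $L_kW/\Delta^{(k+4)/12}$ tend to $0$.

For the other end, put $\widetilde W(t)=t^{-k}W(i/t)=\Delta^nB_n$. The operators $\partial_j$ commute with the action of $S$, so $(L_kW)(i/t)=t^{k+4}L_k\widetilde W(t)$. By \eqref{ABt}, $\widetilde W$ is a polynomial in $t$ whose coefficients are convergent power series in $w$, and it may be differentiated term by term. At leading order $L_k$ acts as $D^2-(k+1)D/6$. Hence, as $t\to\infty$,
\begin{align*}
\widetilde W&\sim K_1q, & L_{10}\widetilde W&\sim-\tfrac56K_1q &&(n=1),\\
\widetilde W&\sim1155\pi tq, & L_{14}\widetilde W&\sim-\tfrac32\cdot1155\pi tq &&(n=2).
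\end{align*}
So $W>0$ and $L_kW<0$ near the origin of the imaginary axis.

The maximum principle with $y=-L_kW$ and $j=k+4$ gives $L_kW<0$ everywhere. A second application, with $y=W$ and $j=k$, gives $W>0$.
\end{proof}

Lemmas \ref{pos} and \ref{key} control the signs wherever the Laplace integrals converge. The next two lemmas handle the range in which analytic continuation is needed.

\begin{lem}\label{est}
For $t\ge1$,
\[
N_1\le725q+117000q^2,\qquad N_2\le355000q^2,\qquad N_2+b\Delta\ge360000\Delta^2 .
\]
\end{lem}

\begin{proof}
Here $x\le1/3$ and $q<0.001868$. Positivity of the coefficients and \eqref{values} give
\[
1+24q\le P\le1+24.05q,\qquad 1\le\Psi\le1+4q+7q^2.
\]
Hence $\log(P/\Psi)\ge20q-295q^2\ge19q$, and $x^2\le64qe^{-38q}\le64q(1-36q)$. In particular, $\log(P/\Psi)\ge5x^2/16$. Also $P\le(1-x^2)^{-1/2}$, by \eqref{H34}. With $a_0$ as in \eqref{a0}, we obtain
\[
a_0\le a\le\tfrac12\artanh x\le\tfrac12x+\tfrac15x^3 .
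\]
The polynomials that multiply $a$ in $N_1$ and $N_2$ equal $(1-9x^2)(1+3x^2)^n$, which is nonnegative.

The upper bound for $a$ gives
\[
N_1/P^5\le x^2\{3\ell+3-(5\ell+0.8)x+(21\ell-3)x^2\}\le x^2(11.32+11.25x^2).
\]
Since $P^5x^2=64q\Psi^2P^3\le64q(1+87q)$ and $x^2\le64q$, the first claim follows. In the same way,
\begin{align*}
N_2/P^7&\le(\tfrac{13}6-2\ell)x^2+\tfrac1{30}x^3+(40\ell+\tfrac{23}3)x^4-(28\ell+\tfrac{304}{15})x^5+(58\ell-\tfrac{59}6)x^6\\
&\le x^4(118.6-3.36x^{-2}-47x)\le73x^4,
\end{align*}
because the last bracket increases on $(0,1/3]$. Since $P^7x^4=4096q^2\Psi^4P^3\le4820q^2$, the second claim follows.

For the third, $1/P\ge1-x^2$ gives $64\Delta\ge P^7(x^2-3x^4)$. From $a\ge a_0$ and $a_0\le x/2$,
\[
(1-3x^2-45x^4-81x^6)\,a\ge\tfrac12x-\tfrac3{32}x^2-\tfrac43x^3+\tfrac5{32}x^4-23x^5-\tfrac{81}2x^7.
\]
The terms of degree less than four cancel, and we are left with
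\[
\frac{N_2+b\Delta}{P^7x^4}\ge\ell(40-28x+58x^2-4x^3)+\tfrac{751}{96}-\tfrac{3b}{64}-\tfrac{121}6x-\tfrac{59}6x^2-\tfrac{265}6x^3
\ge36.4\ell-12.1>88.
\]
Finally, $P^7x^4/\Delta^2=4096P^{-5}(1-x^2)^{-4}\ge4096$, and $88\cdot4096>360000$.
\end{proof}

\begin{lem}\label{comp}
(a) For $t\ge1$, $B_2(t)\ge(1155\pi t-3465-b)e^{2\pi t}$.

(b) For $t>0$ and $n=1,2$, $A_n(t)\le\pi te^{2\pi nt}$.
\end{lem}

\begin{proof}
(a) The series $Y=1/\Delta-1/q$ has nonnegative coefficients, and $DY=1/q-E/\Delta$. By \eqref{ABt}, the difference between the two sides is
\[
\frac{N_2+b\Delta}{\Delta^2}-\frac{t^2F_2}{\Delta^2}-(3465+b)Y-1155\pi t\,DY .
\]
For $m\ge1$, the functions $q^m$, $tq^m$ and $t^2q^m$ decrease on $t\ge1$. So the three subtracted terms are largest at $t=1$. There, by \eqref{values}, they are less than $194000$, $91000$ and $2400$. Their sum is less than $360000$, and Lemma \ref{est} applies.

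(b) \emph{The case $t\ge1$.} By \eqref{ABt}, we must show that
\begin{equation}\label{goal}
N_n+t^2F_n\le\pi t\{(\Delta/q)^n-E_k\}+M_n .
\end{equation}
The product for $\Delta$ and the series $E=1-24\sum\sigma_1(m)q^m$ give
\[
1-24q-25q^2\le\Delta/q\le1-23q,\qquad E\Delta\ge q(1-49q).
\]
For $n=1$, the right side of \eqref{goal} is at least $\pi t(240q+135407q^2)\ge t(753q+425000q^2)$. By Lemma \ref{pos}(a) and \eqref{values}, $F_1\le303200q^2$. Also $t^2q\le tq+(t-1)e^{-2\pi}$. By Lemma \ref{est}, the left side is at most $\{725+567(t-1)\}q+420200\,tq^2$, which is smaller.

For $n=2$, the right side is at least
\[
(1131\pi t-3465)q+(139987\pi t+79695)q^2\ge566000q^2,
\]
where we used $q\ge535q^2$. By Lemma \ref{est} and the proof of (a), the left side is at most $355000q^2+194000\Delta^2\le549000q^2$.

\emph{The case $t\le1$.} At $z=i$, \eqref{values} gives $G_1/\Delta<903$, $F_1/\Delta<593$ and $(G_2+F_2)/\Delta^2<563000$. We use the monotonicity in Lemma \ref{pos} at the point $i/t$. For $n=2$, since $t\le e^{t-1}$ and $1/t-1\ge1-t$,
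\[
\frac{A_2(t)}{te^{4\pi(t-1)}}\le563000\,t^9e^{4\pi(1-t)-\pi(1/t-1)}\le563000\,e^{3\pi-9}<\pi e^{4\pi}.
\]
For $n=1$, put $m_j(t)=t\exp\{2\pi(1-t)-j\pi(1/t-1)\}$. Then
\[
\frac{A_1(t)}{te^{2\pi(t-1)}}\le903\,m_1(t)+593\,m_2(t).
\]
The function $m_2$ increases on $(0,1]$, with $m_2(0.9)<0.84$ and $m_2(1)=1$. The function $m_1$ increases up to $t=(1+\sqrt{1+8\pi^2})/(4\pi)=0.791\ldots$, where it is less than $1.29$. It then decreases, with $m_1(0.9)<1.19$. Treating $t\le0.9$ and $t\ge0.9$ separately, we bound the sum by $1668<\pi e^{2\pi}$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Proposition \ref{main}]
\emph{Step 1: the spectral density.} We apply Lemma \ref{FGH} to $H=F_n/\Delta^n$ and to $H=G_n/\Delta^n$, for which $C=(A_n-B_n)/2$ and $C=(A_n+B_n)/2$. The first is a weakly holomorphic quasimodular form of weight $4-d/2$ and depth at most $2$. For the second, let $\lambda=H_2/H_3$ and consider the holomorphic functions
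\[
u_0=\artanh x=-\tfrac12\log(1-\lambda),\qquad u_2=2Px=H_2,\qquad u_4=4P^2x=H_3^2-H_4^2 .
\]
Each $u_j$ satisfies \eqref{minus} in weight $j$. This follows from the classical rules
\begin{gather*}
(H_2,H_3,H_4)|T=(-H_2,H_4,H_3),\qquad (H_2,H_3,H_4)|S=-(H_4,H_3,H_2),\\
\lambda|S=1-\lambda,\qquad(\log\lambda)|T^{\pm1}=\log\lambda-\log(1-\lambda)\pm\pi i.
\end{gather*}
Moreover,
\begin{gather*}
P^5g_0=-QRu_0+\tfrac14Ru_4,\qquad 3P^5x^3(5+3x^2)=\tfrac12Q^2u_2-\tfrac14Ru_4,\\
P^7x^3(1-x^2)^2=32\Delta u_2,\qquad 4x^5(7+x^2)=(1+3x^2)x^3(5+3x^2)-5x^3(1-x^2)^2 .
\end{gather*}
So $G_n$ is a combination of $u_0,u_2,u_4$, of total weight $k$, whose coefficients are modular forms for $\mathrm{SL}_2(\mathbb Z)$. Hence $G_n/\Delta^n$ is holomorphic and satisfies \eqref{minus} in weight $k-12n=2-d/2$.

The growth conditions follow from Lemmas \ref{pos} and \ref{transf}, whose expansions come from convergent series in $w$ and therefore hold in vertical strips. Thus $\varphi_d(\|\cdot\|)$ is a Schwartz function, with Fourier transform
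\[
\frac4{\pi\kappa}\,\mathcal I[B_n](\|\cdot\|^2).
\]
Write $\Phi(s)=\varphi_d(\sqrt s)=-4\mathcal I[A_n](s)/(\pi\kappa)$. By \eqref{local} and \eqref{asym}, $\Phi(0)=1$ and $\Phi(2n)=-1/\kappa$. For $n=2$ we also get
\begin{equation}\label{24vals}
\Phi(2)=\frac{1131}{196560}>0.0057,\qquad -\Phi'(0)=\frac{K_2}{196560}<2.7 .
\end{equation}

\emph{Step 2: positive definiteness.} The function $B_1$ is positive and bounded, so $\mathcal I[B_1](s)\ge0$ for $s>0$. For $n=2$ we subtract the growing term, as in Cohn et al.\ (2017). Let
\[
t_0=\frac{3465+b}{1155\pi}>1,\qquad V(t)=1155\pi\max(t-t_0,0)\,e^{2\pi t}.
\]
By Lemmas \ref{key} and \ref{comp}(a), $B_2-V\ge0$. By \eqref{asym}, it is bounded. For $s>0$, $s\ne2$, analytic continuation gives
\[
\mathcal I[B_2](s)=\sin^2\Big(\frac{\pi s}2\Big)\Big\{\frac{1155\,e^{-\pi(s-2)t_0}}{\pi(s-2)^2}+\int_0^\infty(B_2-V)(t)\,e^{-\pi st}\,dt\Big\}\ge0 .
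\]
In both dimensions the Fourier transform is nonnegative, so $\varphi_d$ is a correlation function.

\emph{Step 3: the single sign change.} Since $A_n>0$, we have $\Phi\le0$ on $[2n,\infty)$. On $(2n-2,2n)$,
\[
\mathcal I[A_n](s)=\sin^2\Big(\frac{\pi s}2\Big)\Big\{\frac1{\pi(2n-s)^2}-\int_0^\infty\big(\pi te^{2\pi nt}-A_n(t)\big)e^{-\pi st}\,dt\Big\}.
\]
By Lemma \ref{comp}(b), the expression in braces is strictly increasing in $s$. As $\Phi(2n-2)>0>\Phi(2n)$, the function $\Phi$ has exactly one zero in this interval. This settles $d=8$.

For $d=24$, it remains to show that $\Phi>0$ on $[0,2]$. Let $\Omega_d(r)=\Gamma(d/2)(2/r)^{d/2-1}J_{d/2-1}(r)$. By Step 2, $\Phi(s)=\int\Omega_{24}(r\sqrt s)\,\mu(dr)$ for a probability measure $\mu$ with finite moments. Hence
\[
\Phi'(s)=-\frac1{48}\int r^2\,\Omega_{26}(r\sqrt s)\,\mu(dr)\le|\Phi'(0)|\cdot|\min\Omega_{26}| .
\]
The minimum of $\Omega_{26}$ occurs at a positive zero of $J_{13}$, and the first such zero is $17.80\ldots$. The bound $|J_\nu|\le0.675\,\nu^{-1/3}$ of Landau (2000) gives $|J_{12}|<0.3$. So $|\min\Omega_{26}|<0.3\cdot12!\,(2/17.5)^{12}<10^{-3}$. By \eqref{24vals}, for $s\in[0,2]$,
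\[
\Phi(s)\ge0.0057-2\cdot2.7\cdot10^{-3}>0 .
\]
Thus $\varphi_d$ has a single hole in both dimensions. By Proposition \ref{kiss}, the value $-1/\kappa$ is its minimum and $\delta_d=1/\kappa$.
\end{proof}

\subsection{Uniqueness and Local Behaviour}

The models $\varphi_d$ describe infinitely differentiable fields. The second part of the next result shows that prescribing a Mat\'ern behaviour at the origin does not reduce the supremum of the depth.

\begin{proposition}\label{unique}
Let $d=8$ or $d=24$.

(a) Let $\varphi$ be an isotropic correlation function on $\R^d$ with a single hole of depth $1/\kappa$. If $\varphi(\|\cdot\|)$ is a Schwartz function, then $\varphi$ equals $\varphi_d$ up to a change of scale.

(b) For all $\nu>0$ and $\varepsilon\in(0,1)$, there is an isotropic correlation function on $\R^d$ with a single hole of depth at least $(1-\varepsilon)/\kappa$, whose field is $m$ times mean square differentiable exactly when $m<\nu$.
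\end{proposition}

\begin{proof}
(a) Rescale so that the minimum is at $\sqrt{2n}$, and put $f=\varphi(\|\cdot\|)$. The $E_8$ or Leech lattice $\Lambda$ is self-dual, and its nonzero vector lengths are exactly $\sqrt{2m}$, $m\ge n$. By Poisson summation,
\[
0\le\sum_{{\bf v}\in\Lambda}\widehat f({\bf v})=\sum_{{\bf v}\in\Lambda}f({\bf v})\le1+\kappa\varphi(\sqrt{2n})=0 .
\]
So $f$ vanishes at the radii $\sqrt{2m}$ with $m>n$, and $\widehat f$ vanishes at those with $m\ge n$. All these radii, and $\sqrt{2n}$ for $f$, are local extrema, so the radial derivatives vanish there. By Cohn et al.\ (2022, Theorem 1.7), a radial Schwartz function on $\R^d$ is determined by the values and radial derivatives of $f$ and $\widehat f$ at $\sqrt{2m}$, $m\ge n$. These data are the same for $\varphi$ and $\varphi_d$.

(b) Let $\rho$ be a normalized model \eqref{HM} with $\xi_1=\xi_2$ and $\nu_2=\nu$. By Example \ref{exHM}, we can rescale it to change sign at the same distance as $\varphi_d$. Then $(1-\varepsilon)\varphi_d+\varepsilon\rho$ has a single hole of the required depth. Since $\varphi_d(\|\cdot\|)$ is smooth, the order of differentiability is that of $\rho$.
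\end{proof}

\section{Numerical Illustrations}\label{numerical}

In the dimensions used in spatial statistics, elementary models already exceed the limit in Proposition \ref{propHM}.

\begin{example}[The line]
Let $\beta(h)=\max(1-2|h|,0)$. The function $\beta(h)-\frac12\beta(h-1)-\frac12\beta(h+1)$ has Fourier transform $\widehat\beta(y)(1-\cos2\pi y)\ge0$. It has a single hole of depth $1/2$. This gives the familiar moving average value $\delta_1=1/2$.
\end{example}

\begin{example}[Dimensions two and three]
With $\mathrm L_m^{(\cdot)}$ denoting Laguerre polynomials, a classical integral is
\[
\frac1{\Gamma(d/2)}\int_0^\infty\Omega_d(2h\sqrt r)\,r^{m+d/2-1}e^{-r}\,dr=m!\,\mathrm L_m^{(d/2-1)}(h^2)\,e^{-h^2}.
\]
Replace $r^m$ by the nonnegative polynomial $r(r-7/2)^2$ for $d=2$, and by $r(r-4)^2$ for $d=3$. This yields, respectively, the correlation functions
\[
\frac{17-9h^2+8h^4-4h^6}{17}\,e^{-h^2}\qquad\text{and}\qquad\frac{57-18h^2+20h^4-8h^6}{57}\,e^{-h^2}.
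\]
Both polynomials decrease strictly in $h^2$, so both models have a single hole. The first is below $-0.159$ at $h^2=3.8$, and the second is below $-0.068$ at $h^2=4.3$.
\end{example}

Table \ref{tab} collects the results. In the plane, the cubic model is within $5\%$ of the best possible depth.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Depth of a single hole. Entries for the hybrid class are rounded.}\label{tab}
\begin{tabular}{cccc}\hline\hline
$d$ & Limit of the hybrid class & Attained here & Upper bound\\\hline
1 & $0.446$ & $1/2$ & $1/2$\\
2 & $0.135$ & $>0.159$ & $1/6$\\
3 & $0.055$ & $>0.068$ & $1/12$\\
8 & $1/594$ & $1/240$ & $1/240$\\
24 & $1/5308961$ & $1/196560$ & $1/196560$\\\hline
\end{tabular}
\end{table}

\section{Conclusions and Perspectives}\label{conclusions}

The hole of the hybrid Hole-Effect-Mat\'ern class can be deepened without adding a second sign change, but only up to a limit set by the geometry of the space. We found this limit exactly in dimensions $8$ and $24$, and bracketed it in dimensions $2$ and $3$. For applications, Proposition \ref{kiss} gives a simple rule. A planar isotropic correlation below $-1/6$ forces a positive correlation at some larger distance, so no model with a single hole can reproduce it. Two questions remain open.

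\subsection*{The Planar Case}
We have not proved that $\delta_2=1/6$. A function attaining this depth would have to vanish at all the larger distances of the triangular lattice. Their squares do not form an arithmetic progression, so the squared sine in \eqref{phid} has no direct analogue. The computer-assisted certificate for planar circle packing announced by OpenAI (2026) may suggest a way around this.

\subsection*{Uniqueness Beyond the Schwartz Class}
Proposition \ref{unique}(a) relies on an interpolation theorem for Schwartz functions. We do not know whether a field of finite smoothness can attain the optimal depth in dimension $8$ or $24$, rather than only approach it.

\section*{References}
\small

Afkhami-Jeddi, N., Cohn, H., Hartman, T., de Laat, D., and Tajdini, A. (2020). High-dimensional sphere packing and the modular bootstrap. \emph{Journal of High Energy Physics}, 2020(12):66. arXiv:2006.02560.

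Alegr\'ia, A., Ram\'irez, F., and Porcu, E. (2023). Hybrid parametric classes of isotropic covariance functions for spatial random fields. arXiv:2301.05602.

Cohn, H. and Elkies, N. (2003). New upper bounds on sphere packings I. \emph{Annals of Mathematics}, 157:689--714.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D., and Viazovska, M. (2017). The sphere packing problem in dimension 24. \emph{Annals of Mathematics}, 185:1017--1033.

Cohn, H., Kumar, A., Miller, S. D., Radchenko, D., and Viazovska, M. (2022). Universal optimality of the $E_8$ and Leech lattices and interpolation formulas. \emph{Annals of Mathematics}, 196:983--1082.

Conway, J. H. and Sloane, N. J. A. (1999). \emph{Sphere Packings, Lattices and Groups}. Springer, third edition.

De Iaco, S. and Posa, D. (2025). Characteristics of some isotropic covariance models with negative values. \emph{Spatial Statistics}, 68:100905.

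Feigenbaum, A. S., Grabner, P. J., and Hardin, D. P. (2021). Eigenfunctions of the Fourier transform with specified zeros. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 171:329--367. arXiv:1907.08558.

Kaneko, M. and Zagier, D. (1998). Supersingular $j$-invariants, hypergeometric series, and Atkin's orthogonal polynomials. In \emph{Computational Perspectives on Number Theory}, pages 97--126. American Mathematical Society.

Landau, L. J. (2000). Bessel functions: monotonicity and bounds. \emph{Journal of the London Mathematical Society}, 61:197--215.

Lee, S. (2024). Algebraic proof of modular form inequalities for optimal sphere packings. arXiv:2406.14659.

Ma, C. (2005). Linear combinations of space-time covariance functions and variograms. \emph{IEEE Transactions on Signal Processing}, 53:857--864.

OpenAI (2026). A sharp Fourier certificate for planar circle packing. Preprint, github.com/openai/math.

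Romik, D. (2023). On Viazovska's modular form inequalities. \emph{Proceedings of the National Academy of Sciences}, 120:e2304891120.

Stein, M. L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.

Viazovska, M. (2017). The sphere packing problem in dimension 8. \emph{Annals of Mathematics}, 185:991--1015.

\end{document}
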